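# On the Capacity of Binary "Beam-Pointing" Channels with Non-Uniform States: The Limits of Slot-by-Slot Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A millimeter-wave base station has to locate a user while it is already sending data. Li and Caire solved a binary model of this task with $M$ beams, at most $B$ active beams per slot, block length $L$, noiseless feedback and state knowledge at the receiver. Their user has one uniformly distributed path, and their solution maximizes the output entropy one slot at a time. We determine how far this rule extends. For a single path with any full-support prior we find the capacity, and we show that for $L\ge2$ the rule achieves it if and only if the prior is uniform or $M\le3B$. The loss factor is unbounded. The worst-case fraction of capacity that the rule retains is $(4+o(1))\log L/L$ in terms of the block length, and $(2+o(1))\log\log M/\log M$ in terms of the number of beams. Among single-path channels of capacity at least $L^{-\gamma}$, for fixed $\gamma>0$, it tends to $1/(1+\gamma)$ as $L\to\infty$. We also find this limit for multipath states, where it is strictly smaller exactly when $\gamma<1$.

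## I. Introduction

Millimeter-wave links rely on narrow beams, and a beam that misses every propagation path delivers almost nothing. In joint communication and sensing, the base station uses the echo of its data signal to learn where to point. Each transmitted symbol then carries information now and also determines what can be sent later.

The binary beam-pointing (BBP) channel of Li and Caire [1] isolates this interaction. It has in-block memory [2], so its capacity is the maximum of a sum of $L$ conditional entropies. The closed form in [1] comes from maximizing these terms one after another, with an appeal to Bellman's principle. Later work treats estimation error and average cost [3], secrecy [4], and Gaussian sensing [5]. To our knowledge, the existing BBP capacity formulas all assume one uniformly distributed path. Real users favor some directions, and reflections add paths. We ask what the slot-by-slot rule is worth in that setting.

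The closest results outside information theory concern coverage. Greedy selection attains a fraction $1-1/e$ of the maximum coverage [6], and doing better is NP-hard [7]. Ordering versions also have constant-factor guarantees [8]–[10], and related ideas apply to one-shot channel coding [11]. One might therefore expect a constant-factor guarantee for greedy entropy maximization. There is none. Entropy rewards a thin spread over many unlikely beams, even though such probing seldom finds the user.

*Contribution.* All results assume noiseless unit-delay feedback, a peak cost constraint and a receiver that knows the state.

- Theorem 1 gives the capacity and an optimal scheme for every single-path prior.
- Theorem 2 identifies the single-path channels on which the slot-by-slot rule is optimal. It confirms the formula of [1] and shows that uniformity is what makes the rule valid there.
- Theorem 3, our main result, gives the first-order worst-case fraction of capacity that the rule retains, for single-path and for multipath states. It holds as $L\to\infty$, over channels whose capacity exceeds a floor that may tend to zero at any speed.
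- Theorem 4 shows that Theorem 1 has no efficiently computable multipath analogue unless P = NP.

Several tools are borrowed. Theorem 1 uses the duality familiar from entropic optimal transport [12]. Comparing a greedy step with a prefix of an optimal solution goes back to [6]. Varying the prefix length with time, and combining weighted copies of one instance, follow [8], [9]. The endpoint $\beta=1$ of our multipath curve reflects greedy coverage alone. Our subject is the further loss caused by entropy.

*Organization.* Section II sets up the model. Section III states and proves the results. Section IV gives numerical examples, and Section V concludes.

*Notations.* We write $[n]=\{1,\dots,n\}$ and $x^+=\max\{x,0\}$. The base of $\log$ is 2, and $h$ is the binary entropy function. The relation $f\sim g$ means $f/g\to1$. We use the convention $0\cdot\infty=0$.

## II. System Model

The state is a nonempty set $S\subseteq[M]$, consisting of the beams that reach the user. It has a known law $P$, stays fixed for $L$ slots, and is independent across blocks. Only the receiver observes it. In slot $t$ the transmitter activates a set $X_t\subseteq[M]$ with $|X_t|\le B$, where $B\ge1$ is an integer. The output
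$$Y_t=\mathbb 1\{X_t\cap S\ne\emptyset\}$$
is fed back before slot $t+1$. The channel is *single-path* if $|S|=1$ always, and we then write $\pi_s=P(\{s\})$. The model of [1] is $\pi_s=1/M$.

**Definition 1.** A *strategy* is a sequence of kernels $P_{X_t|X^{t-1},Y^{t-1}}$, $t\in[L]$, that respects the cost constraint. Its rate is
$$R=\frac1LH(Y^L|S)=\frac1L\sum_{t=1}^LH(Y_t|Y^{t-1},S).\tag{1}$$

The output is a function of the input and the state. By the coding theorem of [2], applied as in [1, Theorem 1], the capacity $C$ is therefore the maximum of (1) over all strategies, for every $P$.

**Definition 2.** A strategy is *myopic* if, for every $t$, its $t$-th kernel maximizes $H(Y_t|Y^{t-1},S)$ given the earlier kernels. Let $\rho_{\rm mp}(L,c)$ be the infimum of $R/C$ over all myopic strategies on all channels with block length $L$ and capacity $C\ge c$. Let $\rho_{\rm sp}(L,c)$ be the same infimum over single-path channels.

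## III. Main Results

Feeding a strategy only zeros produces a random *search sequence* $U_1,\dots,U_L$, independent of $S$. The first hit occurs at $T=\min\{t:U_t\cap S\ne\emptyset\}$, with $T=\infty$ if there is none. Put
$$p_t(s)=\Pr(T=t|S=s),\qquad r_t(s)=\Pr(T\ge t|S=s),\qquad q_t=p_t/r_t,$$
$$d_t=\Pr(T=t),\qquad g_t=\Pr(T\le t),\qquad \Gamma_t=\mathbb E[r_t(S)h(q_t(S))],\qquad A=\frac1L\sum_{t=0}^{L-1}g_t.$$
States with $r_t(s)=0$ are ignored in slot $t$. Let $A^*$ be the maximum of $A$. A deterministic search sequence attains it.

**Lemma 1.** Every strategy satisfies
$$R\le A+\frac1LH(T|S)=\frac1L\sum_{t=1}^L\big[(L-t)d_t+\Gamma_t\big].\tag{2}$$
Every random search sequence extends to a strategy with equality. A myopic strategy has equality, and its search kernel in slot $t$ maximizes $\Gamma_t$ given the earlier kernels.

*Proof.* The history $Y^{t-1}=0^{t-1}$ contributes $\Gamma_t$ to $H(Y_t|Y^{t-1},S)$. The other histories contribute at most $g_{t-1}$. They contribute exactly this if, after the first hit, the transmitter sends $X_T$ or $\emptyset$ according to fair coin flips. The kernels on the two kinds of history can be chosen separately. Finally, $\sum_t\Gamma_t=H(T|S)$ by the chain rule. ∎

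**Theorem 1.** A single-path channel with all $\pi_s>0$ has capacity
$$C=\frac1L\min_{\mu\in[0,\infty)^L}\Big\{B\sum_{t=1}^L\mu_t+\sum_{s=1}^M\pi_s\log Z_s\Big\},\qquad Z_s=1+\sum_{t=1}^L2^{L-t-\mu_t/\pi_s}.\tag{3}$$
For any minimizer $\mu$, every capacity-achieving strategy has
$$p_t(s)=2^{L-t-\mu_t/\pi_s}/Z_s,\qquad\text{and}\qquad\sum_sp_t(s)=B\ \text{ whenever }\mu_t>0.\tag{4}$$

*Proof.* Every strategy satisfies
$$p_t(s)\ge0,\qquad\sum_{t\le L}p_t(s)\le1,\qquad\sum_sp_t(s)\le B.\tag{5}$$
Nonnegativity of relative entropy gives
$$H(T|S=s)+\sum_{t\le L}p_t(s)\,(L-t-\mu_t/\pi_s)\le\log Z_s.$$
Multiply by $\pi_s$, sum over $s$, and use (5). This bounds the right side of (2) by $1/L$ times the objective in (3), with equality exactly when (4) holds.

The objective is smooth, convex and at least $B\sum_t\mu_t$, so it has a minimizer. With $p$ given by the first formula in (4), its derivative in $\mu_t$ is $B-\sum_sp_t(s)$. At a minimizer, $p$ therefore satisfies both (4) and (5).

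The polytope (5) has integer vertices, because the incidence matrix of a bipartite graph is totally unimodular. Each vertex is a search sequence of disjoint sets of size at most $B$. Hence Algorithm 1 attains (3). ∎

> **Algorithm 1: Capacity-achieving input law for a single path**
> 1. Solve the convex program (3) and form $p$ by (4).
> 2. Write $p$ as a mixture of vertices of (5), and draw one vertex $U_1,\dots,U_L$.
> 3. Send $U_t$ in slot $t$ until the first hit. In each later slot, send $U_T$ or $\emptyset$ with equal probability.

**Theorem 2.** Consider a single-path channel with all $\pi_s>0$ and $L\ge2$. If $\pi$ is uniform or $M\le3B$, every myopic strategy achieves capacity. Otherwise, no strategy that maximizes $H(Y_1|S)$ achieves capacity.

*Proof.* Suppose a strategy achieves capacity and maximizes $H(Y_1|S)$. Apply (4) with block length 1 and multiplier $\nu$, and also with block length $L$. This gives
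$$2^{-\nu/\pi_s}=\frac{p_1(s)}{1-p_1(s)}=\frac{2^{-\mu_1/\pi_s}}{\mathbb E[W^{1/\pi_s}]}.$$
Here $W$ equals $2^{-\mu_t}$ with probability $2^{1-t}$ for $2\le t\le L$, and equals 1 with the remaining probability $2^{1-L}$. Thus the power mean $(\mathbb E[W^{1/\pi_s}])^{\pi_s}$ does not depend on $s$.

Power means of a nonconstant variable increase strictly with their order. So either $\pi$ is uniform or $\mu_2=\dots=\mu_L=0$. In the second case $p_2(s)=(1-p_1(s))/2$, so $B\ge(M-B)/2$. That is, $M\le3B$.

For the other direction, suppose that at most $2B$ candidate beams remain. Splitting them into two sets of size at most $B$ and sending one at random gives a full bit. This settles $M\le2B$.

If $2B<M\le3B$, then $\nu>0$, since otherwise $\sum_sp_1(s)=M/2>B$. A myopic first input therefore has exactly $B$ beams almost surely. The first term of (1) is maximal and all later terms equal 1.

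Finally let $\pi$ be uniform. Put $M_0=M$, $n_t=\min\{B,M_{t-1}/2\}$ and $M_t=M_{t-1}-n_t$. By Jensen's inequality and induction, a myopic strategy has $p_t(s)=n_t/M$: it probes $B$ new beams while more than $2B$ remain, and it has $q_t=1/2$ afterwards. Now $n_t\le M_t\le2^{L-t}M_L$, with equality throughout if $n_t<B$. So (4) holds with $\mu_t=M^{-1}\log(2^{L-t}M_L/n_t)\ge0$, and the upper bound is attained. This recovers [1, Theorem 2]. ∎

We next quantify the loss. For multipath states we need a function $\psi$. Given $a\in(0,1)$, let $\sigma(u),\tau(u)$ solve
$$\dot\tau=\sigma,\qquad a\dot\sigma=1-\tau-a(1-\sigma),\qquad\sigma(0)=\tau(0)=0.\tag{6}$$
Then $\sigma(u)=\frac{1-a}{a\omega}e^{u/2}\sin\omega u$ with $\omega=\sqrt{1/a-1/4}$. The first maximum of $\sigma$ has height
$$\frac{1-a}{\sqrt a}\exp\Big(\sqrt{\tfrac a{4-a}}\,\arccos\big(-\tfrac{\sqrt a}2\big)\Big).$$
The logarithmic derivative of this height is at most $-1-\frac1{2a}+\frac{0.81}{\sqrt a}+\frac16<0$. The height thus decreases from $\infty$ to 0. It equals 1 at a unique point $\alpha=0.6647\ldots$

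**Lemma 2.** For each $\beta\in(0,1]$ there are $a\in(0,1)$ and $u_1\ge0$ with the following properties, where $\sigma_1=\sigma(u_1)$ and $\tau_1=\tau(u_1)$.

1. $\dot\sigma>0$ on $[0,u_1)$, and $\sigma_1,\tau_1\le1$.
2. $a(1-\sigma_1^2)=\beta(1-\tau_1)^2$.
3. $a(1-\sigma)>(1-\beta)(1-\tau)$ on $[0,u_1)$, and $a(1-\sigma_1)\le(1-\beta)(1-\tau_1)$.

*Proof.* For $\beta\le1/2$, take $a=\beta$ and $u_1=0$. For $\beta=1$, take $a=\alpha$ and let $u_1$ be the first maximum of $\sigma$. Then $\sigma_1=\tau_1=1$.

Let $1/2<\beta<1$ and $a\in[1-\beta,\alpha]$. Then $\sigma$ first reaches 1 at some $u_2$. On $[0,u_2)$ we have $\dot\sigma>0$ and $1-\tau=a(\dot\sigma+1-\sigma)>0$. Put $Q=(1-\tau)\dot\sigma-(1-\sigma^2)$. By (6),
$$\dot Q=(1-\tau)\dot\sigma-\sigma(1-\sigma)=Q+1-\sigma.$$
So $e^{-u}\dot Q$ has derivative $-e^{-u}\dot\sigma<0$. Since $\dot Q(u_2)\ge0$, we get $\dot Q>0$ on $[0,u_2)$.

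The ratio $a(1-\sigma)/(1-\tau)$ has derivative $-a\dot Q/(1-\tau)^2<0$. It falls from $a$ to 0, by l'Hôpital's rule when $a=\alpha$. It therefore equals $1-\beta$ at a unique $u_1<u_2$, which is continuous in $a$ by the implicit function theorem. At that point
$$aQ(u_1)=\beta(1-\tau_1)^2-a(1-\sigma_1^2).$$
For $a=1-\beta$ this equals $2\beta-1>0$. For $a=\alpha$ we have $Q(u_1)<Q(u_2)=0$. An intermediate $a$ gives property 2. ∎

Define $\psi(\beta)=a$. The proof below works for any pair $(a,u_1)$ with these properties, so it also shows that $a$ is unique. Put
$$\ell=\log\frac Lc,\qquad\kappa=\frac1\ell+\frac2L,\qquad\beta_L=\kappa\log\frac L\kappa.\tag{7}$$

**Theorem 3.** Let $L\to\infty$ and $c\to0$, at any relative speed.

(a) $\rho_{\rm sp}(L,c)\sim\beta_L$.

(b) Suppose $\beta_L\to\beta$. If $\beta\le1/2$, then $\rho_{\rm mp}(L,c)\sim\beta_L$. If $\beta>1/2$, then $\rho_{\rm mp}(L,c)\to\psi(\beta)<\beta$.

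The extremal examples have $B=1$, and on them every myopic strategy incurs the loss. For $c=L^{-\gamma}$ with $\gamma>0$, we have $\beta=1/(1+\gamma)$.

**Corollary 1.** Over all channels of block length $L$, the infimum of $R/C$ for myopic strategies is $(4+o(1))\log L/L$. Over all channels with at most $M$ beams, it is $(2+o(1))\log\log M/\log M$. Both statements also hold for single-path channels alone.

**Theorem 4.** Let $B=1$, let $L$ be given in unary, and let $P$ be a multipath law given as a list of sets with rational probabilities. For every $\varepsilon>0$ there is $c_0>0$ such that it is NP-hard to distinguish $C\ge c_0$ from $C\le(\alpha+\varepsilon)c_0$.

To prove Theorem 3, we may pass to a subsequence and assume $\beta_L\to\beta$. For large $L$ we have $\log L\le\log(L/\kappa)\le2\log L$. If $\beta>0$, then $\kappa$ is of order $1/\log L$, so
$$(\log L)/\ell\to\beta\le1.\tag{8}$$

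### A. Converse

We begin with the optimality condition for one slot.

**Lemma 3.** Suppose the search kernel in slot $t$ maximizes $\Gamma_t$. Let $\tilde p$ be the first-hit probabilities under any other kernel for that slot. Then
$$\mathbb E[(\tilde p-p_t)h'(q_t)]\le0\qquad\text{and}\qquad\Gamma_t\ge\mathbb E[\tilde p\log(1/q_t)].\tag{9}$$

*Proof.* The first expectation is the one-sided derivative of $\Gamma_t$ along mixtures of the two kernels. None of its terms is $-\infty$, so it is well defined, and it is nonpositive by maximality. The second inequality follows from the first and the identity
$$r_th(q_t)+(\tilde p-p_t)h'(q_t)=\tilde p\log\frac1{q_t}+(r_t-\tilde p)\log\frac1{1-q_t}.\qquad∎$$

Both constructions use a *background* of $N$ beams. Each of them forms a single-path state of probability $\pi_0$ and belongs to no other state. The background sets a threshold that every myopic probe must meet.

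**Lemma 4.** Let $B=1$, $N\ge9L$ and $\Lambda=\pi_0\log(N/4-1)$. Suppose the search kernel in slot $t$ maximizes $\Gamma_t$. If it sends $b$ after the search history $v$ with positive joint probability, then
$$\sum_{s\text{ missed by }v\text{ and hit by }b}P(s)\log\frac1{p_t(s)}\ge\Lambda.\tag{10}$$
In particular, it never sends $\emptyset$.

*Proof.* Summing over background beams $j$ gives $\sum_j(1-r_t(j))\le L$ and $\sum_jp_t(j)\le1$. At most $2L$ of these beams have $r_t(j)<1/2$, and at most $L$ occur in $(v,b)$. At least $N/2$ remain, and one of those has $p_t(j)\le2/N$. For this beam $q_t(j)\le4/N$, so $\pi_0h'(q_t(j))\ge\Lambda$.

Apply the first inequality in (9) to the kernel that sends $j$ instead of $b$ after $v$. Then use $h'(q_t)\le\log(1/p_t)$. ∎

**The single-path example.** Fix $\varepsilon>0$ and put $\eta=3c$ and $B=1$. Take $L$ *strong* beams of probability $\eta/L$ each. Give the remaining probability to a background of size
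$$N=\Big\lceil\frac{L\ell}{(1+\varepsilon)\eta\log(L/\kappa)}\Big\rceil.$$
Then $N/L\to\infty$, $\log N\sim\ell$ and $\Lambda\sim(1+\varepsilon)(\eta/L)\log(L/\kappa)$. Sweeping the strong beams gives $C\ge\eta(L-1)/(2L)\ge c$.

For a myopic strategy and large $L$, (10) forces $p_t(s)\le\kappa/L$ for every strong beam and every slot. The strong beams therefore contribute at most $\eta(\kappa+h(\kappa/L))=o(\eta\beta_L)$ to (2). Here we used $r_th(q_t)\le h(p_t)$.

The background contributes at most $\pi_0L/2$ to $A$. By Jensen's inequality it contributes at most $\pi_0Nh(1/N)\le\pi_0\log(eN)$ to each $\Gamma_t$. Hence
$$R\le(1+o(1))\frac{\ell+L/2}N+o(\eta\beta_L)\le(1+\varepsilon+o(1))\,\frac\eta2\,\beta_L.$$
Letting $\varepsilon\to0$ proves $\rho_{\rm mp}\le\rho_{\rm sp}\le(1+o(1))\beta_L$.

**The multipath example.** Let $\beta>1/2$, take $(a,u_1)$ from Lemma 2, and put $\theta=e^{-u_1}$. Define a continuous nonincreasing function $\lambda:[0,1]\to[\theta,1]$ by $\lambda(\sigma(u))=e^{-u}$ for $u\le u_1$, and $\lambda=\theta$ on $[\sigma_1,1]$. Let $I=\int_0^1(1-y)\lambda(y)\,dy$.

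**Lemma 5.** There is a nondecreasing $G$ on $[0,1]$ with $\int_0^1G=aI$ and the following property. If a function $z\ge0$ and a number $z_0\ge0$ satisfy $\int_0^1z+z_0\le x\le1$, then
$$\int_0^1\min\{\lambda(1-e^{-z}),\,\lambda-\theta\}\,dy+\beta\theta z_0\le G(x).\tag{11}$$
For $\beta=1$, the minimum may be replaced by its first entry.

*Proof.* Set $G(0)=0$, $G'(\tau(u))=e^{-u}$ for $u<u_1$, and $G'=\beta\theta$ on $(\tau_1,1]$.

For $x=\tau(u)$ with $u\le u_1$, put $z^*=(u+\ln\lambda)^+$. Integration by parts gives
$$\int z^*=\int_0^u(u-v)\dot\sigma(v)\,dv=x,\qquad\int\lambda(1-e^{-z^*})=\int_0^u(e^{-v}-e^{-u})\dot\sigma(v)\,dv=G(x).$$
Pointwise, $z^*$ maximizes $\lambda(1-e^{-z})-e^{-u}z$ over $z\ge0$. Also $\beta\theta\le e^{-u}$. This proves (11) for $x\le\tau_1$ using only the first entry, and $\tau_1=1$ when $\beta=1$.

For $x>\tau_1$, argue in the same way with $z^*=\ln(\lambda/\theta)$. This choice maximizes the integrand of (11) minus $\beta\theta z$.

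By (6), the derivative of $-a\sigma(1-\sigma)e^{-u}$ is $[(1-\tau)\sigma-a(1-\sigma)\dot\sigma]e^{-u}$. Since $\int_0^1G=\int_0^1(1-x)G'$, it follows that
$$\int_0^1G-aI=\theta\Big[-a\sigma_1(1-\sigma_1)+\frac\beta2(1-\tau_1)^2-\frac a2(1-\sigma_1)^2\Big].$$
This vanishes by property 2 of Lemma 2. ∎

Fix an integer $m$ and $\varepsilon\in(0,1)$. Put $B=1$, $\eta=3c/\theta$, $n=\lfloor L/m\rfloor$ and $\lambda_i=\lambda(i/m)$. The state law is as follows.

- With probability $\eta\lambda_i/m$, the state belongs to class $i\in[m]$. Each class has its own $n$ *main* beams and $L(n-1)$ *decoy* beams. The state consists of one uniform main beam and an independent uniform $L$-subset of the decoys.
- The remaining probability goes to a background of size $N=\lceil L/(\beta\theta\eta)\rceil$.

Then $\pi_0\le\beta\theta\eta/L$, and (8) gives $\Lambda\sim\theta\eta(\log L)/L$. Sweeping the main beams class by class gives
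$$C\ge\eta(I_m-o(1))\ge c,\tag{12}$$
where $I_m\ge\theta/2$ is $I$ computed with the step function of values $\lambda_i$. We bound the rate of any myopic strategy in three steps.

*Step 1: The search never uses a main beam.* Suppose it first does so, with positive probability, in slot $t$. Replace each such probe by a uniform decoy of the same class with probability $(n-1)/n$, and by $\emptyset$ otherwise. The replacement hits each state of that class with probability $1/n$.

Earlier misses do not depend on the state's main beam. So the new $p_t$ is the old $p_t$ averaged over the main beam, and by concavity $\Gamma_t$ does not decrease. The new kernel is thus a maximizer that sometimes sends $\emptyset$, contradicting Lemma 4.

Only decoys are therefore used within a class. Given the class and all earlier misses, a decoy hits with probability at most $L/(L(n-1)-L)=1/(n-2)$.

*Step 2: Depleted classes are almost abandoned.* Call a probe of class $i$ after history $v$ *late* if
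$$\lambda_i\Pr(v\text{ misses }S\mid\text{class }i)\le(1-\varepsilon)\theta.$$
In a given slot $t$, let $\phi$ be the probability that the search sequence makes a late probe. Let $f(s)\le p_t(s)$ be the probability that such a probe is the first to hit $s$, and put $\bar f=\mathbb Ef(S)$. Then
$$\bar f\le\phi\,(1-\varepsilon+o(1))\,\theta\eta/L.$$
Average (10) over the late probes. The classes have total probability at most $\eta$, so Jensen's inequality gives
$$\phi\Lambda\le\mathbb E\Big[f(S)\log\frac1{f(S)}\Big]\le\bar f\log\frac\eta{\bar f}.$$
Together these bounds imply $\bar f\le\eta L^{-1-\varepsilon}$ for large $L$. Over the whole block, late probes produce the first hit with probability $o(\eta)$.

*Step 3: The remaining probes.* Fix a realization of $U_1,\dots,U_t$ with $z_iL/m$ probes of class $i$ and $z_0L$ background probes. The non-late probes of a class precede its late ones. By the bound $1/(n-2)$ and the definition of lateness, they hit states of total probability at most
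$$\frac\eta m\Big(\min\{\lambda_i(1-e^{-z_i}),\,\lambda_i-\theta\}+\varepsilon+o(1)\Big).$$
The background probes hit with probability at most $\eta\beta\theta z_0$. Since $\lambda_i\le\lambda$ on $[(i-1)/m,i/m]$, Lemma 5 and Step 2 give
$$g_t\le\eta\,(G(t/L)+\varepsilon+o(1)).$$

In particular $g_L=O(\eta)$, so $H(T)\le g_L\log(eL/g_L)=O(\eta\log L)$. Hence (2) gives $R\le\eta(aI+\varepsilon+o(1))$. Compare with (12), and let $\varepsilon\to0$ and $m\to\infty$. This proves $\limsup\rho_{\rm mp}\le\psi(\beta)$.

**Proof of Theorem 4.** We use the following extension of Feige's theorem [13, Proposition 3.2]. Fix $Z>1$ and $\delta\in(0,1/e)$. The input is an integer $K$ and a family of subsets of a finite universe, each containing a fraction $1/K$ of it. It is NP-hard to distinguish between two cases:

- Some $K$ sets cover the universe.
- For every $z\le Z$, any $zK$ sets cover a fraction at most $1-e^{-z}+\delta$.

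With $Z=\ln(1/\delta)$, the bound in the second case holds for all $z$. We may assume that every element lies in some set.

Take $\lambda$ and $I$ for $\beta=1$. Fix $m$, choose positive rationals $\lambda_i\in[\lambda(i/m)-1/m,\lambda(i/m)]$, and put $\eta=m/\sum_i\lambda_i\ge1$ and $L=mK$. Make $m$ disjoint copies of the family, with one beam per set. To draw the state, choose copy $i$ with probability $\eta\lambda_i/m$, choose a uniform element, and take the beams that contain it.

Lemma 1 gives $A^*\le C\le A^*+\log(L+1)/L$. In the first case the $K$ covering sets are disjoint, and probing them copy by copy gives $C\ge\eta(I-o(1))$. In the second case Lemma 5 gives $C\le\eta(\alpha I+\delta+o(1))$. Both error terms vanish as $m\to\infty$, uniformly over instances. Choose $\delta$ small and $m$ large. ∎

### B. Achievability

We now show that no channel is asymptotically worse than these examples. Fix any channel with $C\ge c$, with arbitrary $M$ and $B$, and a myopic strategy of rate $R$.

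**Lemma 6.** We have $C\ge1/M$ and $C\le A^*+2R\le(L+2)R$. If $L\ge4$, every search sequence has $g_L\le4C$, and
$$C\le A^*+\frac{4C}L\log\frac LC.\tag{13}$$

*Proof.* Let $C_1=\max H(Y_1|S)$. Each slot may ignore the past, so $R\ge C_1$. Sending a fixed input with probability 1/2, and $\emptyset$ otherwise, shows that no input hits with probability above $C_1$. Thus $C_1\ge1/M$ and $A^*\le LC_1$.

For any strategy, let $\xi(s)\ge p_t(s)$ be the probability that $U_t$ meets $s$. Then
$$\Gamma_t\le\mathbb Eh(p_t)\le2\,\mathbb Eh(p_t/2)\le2\,\mathbb Eh(\xi/2)\le2C_1.$$
By (2), $C\le A^*+2R$.

Randomly permuting a search sequence gives $C\ge g_L(L-1)/(2L)\ge g_L/4$. So every strategy has $H(T)\le g_L\log(eL/g_L)\le4C\log(L/C)$, which proves (13). ∎

Fix a deterministic sequence attaining $A^*$. Let $\mathcal K_n$ be the set of states hit by its first $n$ inputs, and put $F_n=P(\mathcal K_n)$. Then $F_n\le4C$ and $A^*=\frac1L\sum_{n<L}F_n$.

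For the myopic strategy, write $d_t=d_t^{(1)}+d_t^{(2)}$ and $g_t=g_t^{(1)}+g_t^{(2)}$. Part 1 counts the states in $\mathcal K_L$, and part 2 counts the rest.

For every $\xi>0$ we have $r_th(q_t)\le p_t\log(e/p_t)\le p_t\log(1/\xi)+\xi\log e$. Taking $\xi=1/L$ on $\mathcal K_L$ and $\xi=c/L$ elsewhere gives
$$\Gamma_t\le d_t^{(1)}\log L+d_t^{(2)}\ell+8C/L\le d_t\ell+8C/L.\tag{14}$$

For a lower bound, consider the kernel that sends one of the first $n$ optimal inputs uniformly at random. It has $\tilde p\ge r_t/n$ on $\mathcal K_n$. By (9) and the log-sum inequality,
$$n\Gamma_t\ge D\log\frac D{d_t},\qquad D=\Pr(S\in\mathcal K_n,\,T\ge t)\ge F_n-g^{(1)}_{t-1}.\tag{15}$$

**The case $\beta=0$, any state law.** We may assume $R\le\beta_LC$. Lemma 6 then gives $A^*\sim C$. Fix $\varepsilon\in(0,1/9)$, and let $n$ maximize $F_n/n$ over $\varepsilon L\le n<L$. Since $A^*\le4\varepsilon C+LF_n/(2n)$, for large $L$ we have
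$$F_n/n\ge(2-9\varepsilon)C/L,\qquad F_n\ge\varepsilon C.$$

Since $R\ge A\ge g_t(L-t)/L$, every $t\le(1-\varepsilon)L$ has $g_t\le\beta_LC/\varepsilon$. All but at most $\varepsilon L$ of these slots also have $d_t\le\beta_LC/(\varepsilon^2L)$. In each such slot, $D\sim F_n$ and
$$\log\frac D{d_t}\ge\log\frac{\varepsilon^3L}{2\beta_L}\sim\log\frac L\kappa.$$
By (15) and then (14), these slots satisfy
$$\Gamma_t\ge\Gamma:=(2-10\varepsilon)\frac CL\log\frac L\kappa,\qquad d_t\ge(1-o(1))\frac\Gamma\ell.$$
Only a fraction $O(\varepsilon)$ of the slots was excluded, so (2) gives
$$R\ge(1-O(\varepsilon))\,\Gamma\Big(1+\frac L{2\ell}\Big)=(1-O(\varepsilon))\,\beta_LC.$$
Letting $\varepsilon\to0$ finishes this case.

**The case $\beta>0$, any state law.** Now (8) and (13) give $A^*\sim C$. Combine (14) and (15) with the inequality $D\log(D/d_t)\ge D\log L-2Ld_t$. For all $t,n\in[L]$ this yields
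$$F_n\le g_{t-1}^{(1)}+n\Big(d_t^{(1)}+\frac\ell{\log L}\,d_t^{(2)}\Big)+\frac{2Ld_t+8C}{\log L}.\tag{16}$$

We choose $n$ as a function of $t$ by means of Lemma 2. Define
$$k(\tau(u))=\sigma(u)\quad(u\le u_1),\qquad k(x)=\sqrt{1-\beta(1-x)^2/a}\quad(\tau_1\le x\le1).$$
By properties 1 and 2, $k$ is increasing and absolutely continuous, with $k(0)=0$ and $k(1)=1$. We claim that $w=akk'$ satisfies
$$w+a(1-k)\le1-x,\qquad w\le\beta(1-x).\tag{17}$$
For $x<\tau_1$, the first relation is an equality by (6), and the second follows from property 3. For $x>\tau_1$, the second is an equality. The first then holds because $a(1-k)/(1-x)=\beta(1-x)/(1+k)$ decreases from a value at most $1-\beta$.

Let $G_i$ be the piecewise linear function with $G_i(t/L)=g_t^{(i)}$. Fix $x_0\in(0,1)$. Taking $t=\lceil xL\rceil$ and $n=\lfloor k(x)L\rfloor$ in (16) gives, uniformly for almost every $x\ge x_0$,
$$F_{\lfloor k(x)L\rfloor}\le(1+o(1))\big[G_1+k\,(G_1'+G_2'/\beta)\big]+o(C).$$
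Multiply by $ak'$ and integrate over $[x_0,1]$. The left side becomes at least $aA^*-4Ck(x_0)$. On the right, extend the integral to $[0,1]$ and integrate the $G_1$ term by parts. By (17), the bracket contributes at most
$$\int_0^1\Big[\big(a(1-k)+w\big)G_1'+\frac w\beta G_2'\Big]\le\int_0^1(1-x)(G_1'+G_2')=A+\frac{g_L}{2L}.$$
Letting $L\to\infty$ and then $x_0\to0$ proves $R\ge(\psi(\beta)-o(1))C$.

For $\beta\le1/2$ we have $\psi(\beta)=\beta$. For $\beta>1/2$, properties 2 and 3 force $u_1>0$, and the second inequality in (17) is strict on $(0,\tau_1)$. Hence $\psi(\beta)=2\int_0^1w<\beta$. This completes the proof of Theorem 3(b).

**The case $\beta>0$, single path.** Here $F_t$ is the total probability of the $tB$ most likely beams. Let the integer $J$ tend to infinity so slowly that $J^{2J}=o(\log L)$. Since $F_L\le4C$, one of the numbers $n=J^{2i}\lceil L/\log L\rceil$, $0\le i<J$, satisfies
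$$F_{J^2n}-F_n\le4C/J.$$
Put $n'=Jn=o(L)$. Some slot $t\le n'$ has $d_t\le4C/n'$. Applying (16) in that slot gives $g_{n'}\ge F_n-o(C)$.

For $n'<t\le L-n$, consider the following kernel. Sort the unprobed beams by decreasing probability and cut them into groups of $B$, adding empty groups if necessary. Send one of the first $n$ groups uniformly at random.

At most $(t-1)B$ beams have been probed, so each of these groups has probability at least $F_{t+n}-F_{t+n-1}$. Every state has $q_t\le1/n$ under this kernel. The myopic value is at least as large as the value of this kernel, so
$$\Gamma_t\ge(F_{t+n}-F_{t+n-1})\log n.$$
By (8) and (14), $d_t\ge(\beta-o(1))(F_{t+n}-F_{t+n-1})-o(C/L)$. Summing from slot $n'+1$ gives
$$g_t\ge F_n+\beta(F_{t+n}-F_{n'+n})-o(C)\ge\beta F_t-o(C).$$
This holds for all but $o(L)$ slots, so $R\ge\beta A^*-o(C)$. Theorem 3(a) follows. ∎

**Proof of Corollary 1.** For each $L$, choose a channel and a myopic strategy whose ratio is within $L^{-2}$ of the infimum. Take $c=\min\{C,2^{-L^2}\}$. Then $\kappa\sim2/L$ and $\beta_L\sim4\log L/L$, so Theorem 3 gives the first statement.

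For the upper bound in the second statement, take $L=\lceil\log M\cdot\log\log M\rceil$ and $c=L^3/M$. For large $M$, the single-path example has at most $M$ beams, and $\beta_L\sim2\log\log M/\log M$.

For the lower bound, bounded $L$ gives $R/C\ge1/(L+2)$ by Lemma 6. If $L\to\infty$, apply Theorem 3 with $c=1/M$ and distinguish two cases.

- If $\log L>\sqrt{\log M}$, then $\beta_L\ge\log L/\log(LM)\ge1/(1+\sqrt{\log M})$, which is more than enough.
- Otherwise $\kappa\ge(1-o(1))/\log M$. Since $L\ge2/\kappa$ and $\kappa\to0$, we get $\beta_L\ge2\kappa\log(1/\kappa)\ge(2-o(1))\log\log M/\log M$. ∎

## IV. Numerical Examples

### A. Long blocks

The table lists the limiting worst-case fraction of capacity for $c=L^{-\gamma}$. The multipath values for $0<\gamma<1$ come from solving the conditions of Lemma 2 numerically.

| $\gamma$ | $\to0$ | 0.241 | 0.432 | 0.627 | 0.813 | 1 | 2 |
|---|---|---|---|---|---|---|---|
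| Single path | 1 | 0.806 | 0.698 | 0.614 | 0.551 | 1/2 | 1/3 |
| Multipath | 0.665 | 0.660 | 0.640 | 0.600 | 0.550 | 1/2 | 1/3 |

At high capacity, the loss comes from beams that reach overlapping sets of states. Once the floor drops to $1/L$, overlap no longer affects the worst case, and the diffuse background accounts for the whole loss.

### B. A short block

Let $L=2$, $B=1$ and $M=32$. The state contains one of 3 main beams and 10 of 29 decoys, chosen uniformly and independently. By Jensen's inequality, a myopic strategy starts with a decoy. After a miss, no beam hits with probability above $10/28$. Thus
$$R\le\tfrac12\big[h(\tfrac{10}{29})+\tfrac{10}{29}+\tfrac{19}{29}h(\tfrac{10}{28})\big]<0.946.$$
Probing the main beams in random order gives $C\ge\frac12[h(\frac13)+1]>0.959$.

## V. Conclusion

For a single path and $L\ge2$, slot-by-slot entropy maximization is exact for uniform priors and for $M\le3B$, and for no other full-support prior. It has no constant-factor guarantee, and Theorem 3 gives its worst case to first order as the block length grows and the capacity floor vanishes. For a single path, the $L$ slot prices in (3) restore optimality. For general multipath laws, no comparably tractable formula exists unless P = NP. The exact worst-case ratio at a fixed finite block length remains open.
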